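# CONSTRAINT QUALIFICATIONS AND THE COMPLEXITY OF LOCAL MINIMIZATION FOR CONVEX QUADRATIC PROGRAMS WITH CARDINALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point is a local minimizer of a strictly convex quadratic program with a cardinality constraint precisely when it is strongly stationary in the usual continuous reformulation for every choice of the auxiliary variable. We ask how hard it is to compute such a point exactly, given a feasible point. The task is PLS-complete even if CC-MFCQ holds at all feasible points and the deletion of a single linear inequality restores CC-LICQ. This threshold is sharp, since the task takes polynomial time if CC-LICQ holds at all feasible points. It also takes polynomial time, without any constraint qualification, if there are only sign constraints and a fixed number of further linear constraints. With two cardinality constraints on disjoint groups of variables, it is PLS-complete already over the nonnegative orthant.

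**Key Words:** Cardinality constraints, constraint qualifications, strongly stationary points, local minimizers, PLS-completeness.

## 1 Introduction

We study the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad x\in X,\ \ \|x\|_0\le\kappa, \tag{1}$$

where $\|x\|_0$ counts the nonzero entries of $x$ and

$$X:=\{x\in\mathbb R^n\mid g_i(x)\le0\ (i=1,\dots,m),\ h_i(x)=0\ (i=1,\dots,p),\ x_i\ge0\ (i\in P)\}. \tag{2}$$

Unless stated otherwise, $f$ is a strictly convex quadratic function, all $g_i,h_i$ are affine, and the data are rational and written in binary. The index set $P$ may be empty. Deciding feasibility is NP-hard in general [4], so a feasible point $x^0$ is always part of the input.

Burdakov, Kanzow and Schwartz [6] replace (1) by the continuous program

$$\min_{x,y}\ f(x)\quad\text{s.t.}\quad x\in X,\ \ e^Ty\ge n-\kappa,\ \ 0\le y\le e,\ \ x_iy_i=0\ (i=1,\dots,n). \tag{3}$$

Červinka, Kanzow and Schwartz [7] show that local minimizers of (3) are strongly stationary (S-stationary) under very weak constraint qualifications, and that the converse holds for convex data. In their theory it does not matter whether one assumes the tailored linear independence condition CC-LICQ or the weaker Mangasarian–Fromovitz condition CC-MFCQ. For mathematical programs with complementarity constraints (MPCCs), by contrast, S-stationarity is lost between the two corresponding conditions [19].

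However, S-stationarity depends on $y$, see [7, Example 5.5]. One convex subproblem turns $x^0$ into a point that is S-stationary for *some* $y$. A local minimizer of (1) must be S-stationary for *every* $y$. Is the difference between CC-LICQ and CC-MFCQ still immaterial when such a point has to be computed?

It is not. Let the *defect* of a point be the number of independent linear relations among the gradients that occur in CC-LICQ. We prove the following classification, in which assumptions on the defect and constraint qualifications refer to all feasible points.

| Class of problems | Computing a local minimizer | Result |
|---|---|---|
| CC-LICQ (defect $0$) | polynomial time | Theorem 4.3 |
| CC-MFCQ and defect at most $d$, for any fixed $d\ge1$ | PLS-complete | Theorem 3.3 |
| CC-MFCQ and no bound on the defect | NP-hard | Proposition 3.4 |
| $m+p$ fixed, no constraint qualification | polynomial time | Theorem 4.4 |
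| $X=\mathbb R^n_+$, two cardinality constraints on disjoint groups | PLS-complete | Theorem 5.3 |

The two PLS-completeness theorems are our main results. The first holds even if $f$ is the squared Euclidean distance to a point, and the hardness persists for linear $f$.

Earlier work on local minimizers of (1) deals with optimality conditions and with the convergence of algorithms, see [2, 3, 15, 20]. Lämmel and Shikhman [14] prove that CC-LICQ is generic for smooth data. For bounds and several cardinality constraints, Birgin and Martínez [5] give a method with B-stationary limit points; for convex $f$, these are local minimizers. On the complexity side, finding a local minimizer of a nonconvex quadratic program is NP-hard [1], and finding a KKT point is CLS-complete [8]. PLS-completeness is known for second-order stationary points of constrained nonconvex problems [12]. Those results concern nonconvex objectives, whereas here the cardinality constraints are the only source of nonconvexity. We know of no published PLS-completeness result for (1).

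Section 2 collects the tools. Section 3 contains the hardness results under CC-MFCQ, and Section 4 the algorithms. Section 5 treats two cardinality constraints, a first step from (1) towards MPCCs. Section 6 records what remains open.

Notation: $e$ is the vector of ones and $e_i$ the $i$-th unit vector. We write $[n]:=\{1,\dots,n\}$ and $S(x):=\{i\mid x_i\ne0\}$. The norm $\|\cdot\|$ is Euclidean.

## 2 Preliminaries

**Definition 2.1** *For $x\in X$, consider the vectors*

$$\nabla g_i(x)\ (i:g_i(x)=0),\qquad\nabla h_i(x)\ (i\in[p]),\qquad e_i\ (i\notin S(x)). \tag{4}$$

*The* defect *$\delta(x)$ is the dimension of the space of linear relations among them.* CC-LICQ *holds at $x$ if $\delta(x)=0$.* CC-MFCQ *holds at $x$ if no nontrivial relation has nonnegative coefficients at all the $\nabla g_i(x)$.*

For $P=\emptyset$, these are the conditions of [7, Definition 3.10]. We keep sign constraints apart from $g$ so that $e_i$ is not listed twice in (4). The hard instances of Section 3 have $P=\emptyset$.

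For $I\subseteq[n]$, put $X_I:=\{x\in X\mid S(x)\subseteq I\}$. If $X_I\neq\emptyset$, let $x(I)$ be the unique minimizer of $f$ on $X_I$. In polynomial time, one can decide whether $X_I$ is empty and otherwise compute $x(I)$ exactly [13]. We call $x\in X$ *tight* if $x=x(S(x))$. Every $x(I)$ is tight.

In our setting, the definition of S-stationarity [7, Definition 4.1] says that a feasible pair $(x,y)$ of (3) satisfies the KKT conditions for minimizing $f$ on $X_I$, where $I=\{i\mid y_i=0\}$. The tight feasible points are the M-stationary points of [7].

**Proposition 2.2** *For a feasible point $x$ of (1), the following are equivalent:*

*(a) $x$ is a local minimizer of (1).*

*(b) $x=x(I)$ for all $I\supseteq S(x)$ with $|I|\le\kappa$.*

*(c) $(x,y)$ is S-stationary for every $y$ such that $(x,y)$ is feasible for (3).*

**Proof:** Near $x$, the feasible set is the finite union of the convex sets $X_I$ from (b). A local minimizer of $f$ on a convex set is a global one, so (a) and (b) are equivalent. The zero sets of the vectors $y$ in (c) are exactly the sets $I$ in (b), and the KKT conditions characterize $x(I)$. Hence (b) and (c) are equivalent. $\square$

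In particular, a tight point with $\|x\|_0=\kappa$ is a local minimizer. The next lemma bounds the number of variables that must be released together in order to leave a tight point. Let $a_1,\dots,a_n\in\mathbb R^{m+p}$ be the columns of the Jacobian of $(g,h)$, and put $V(I):=\operatorname{span}\{a_j\mid j\in I\}$.

**Lemma 2.3** *Let $x$ be tight, $S:=S(x)\subseteq J$, and $x\ne x(J)$. Then $x\ne x(S\cup D)$ for some $D\subseteq J$ with $|D|\le\delta(x)+1$. If $V(S)=V(J)$, one can take $|D|=1$.*

**Proof:** For $\lambda\in\mathbb R^{m+p}$, put $\gamma_j(\lambda):=\partial_jf(x)+a_j^T\lambda$, and let

$$\Lambda:=\{\lambda\mid\lambda_i\ge0,\ \lambda_ig_i(x)=0\ (i\in[m]),\ \gamma_j(\lambda)=0\ (j\in S)\}.$$

For $j\notin S$, let $\Lambda_j$ be the subset of $\Lambda$ on which $\gamma_j\ge0$ if $j\in P$, and on which $\gamma_j=0$ if $j\notin P$. By the KKT conditions, $x=x(I)$ holds for $I\supseteq S$ if and only if $\Lambda$ and the sets $\Lambda_j$, $j\in I\setminus S$, have a common point.

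Thus $\Lambda\ne\emptyset$, while the convex sets $\Lambda_j$, $j\in J\setminus S$, have no common point. The difference of two elements of $\Lambda$ yields a linear relation among the vectors (4), so $\dim\Lambda\le\delta(x)$. Helly's theorem gives the first claim.

If $V(S)=V(J)$, every $\gamma_j$ with $j\in J$ is constant on $\Lambda$. Each $\Lambda_j$, $j\in J\setminus S$, is then empty or equal to $\Lambda$, and one of them must be empty. $\square$

**Example 2.4** Let $f(x)=\|x\|^2$ and $X=\{x\in\mathbb R^3\mid x_1+x_3\ge2,\ x_2+x_3\ge2\}$. The point $(0,0,2)$ is tight, satisfies CC-MFCQ, and has defect one. Releasing $x_1$ or $x_2$ alone gives no improvement, but $(t,t,2-t)$ is better for small $t>0$. $\Diamond$

We now recall the class PLS [10]. A problem in this class has solutions of polynomial length. In polynomial time one can recognize a solution, produce an initial one, evaluate its cost, and find a better neighbor if there is one. The task is to find a solution without a better neighbor. A reduction maps instances forward and answers back, both in polynomial time. We call a task *PLS-complete* if it reduces to a problem in PLS and every problem in PLS reduces to it. Assumptions such as CC-MFCQ are promises on the input and need not be tested.

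**Theorem 2.5** (Schäffer and Yannakakis [18]) *Given a graph with positive integer edge weights, it is PLS-complete to find a* locally maximal cut*, that is, a cut whose weight cannot be increased by moving one vertex to the other side.*

**Proposition 2.6** *Fix $d$. For instances with $\delta(x)\le d$ at all feasible points, computing a local minimizer of (1) reduces to a problem in PLS.*

**Proof:** The solutions are the sets $I$ with $|I|\le\kappa$ and $X_I\ne\emptyset$, and $S(x^0)$ is the initial one. The cost of $I$ is $f(x(I))$. These rational numbers have polynomially bounded length, so scaling and rounding turns them into integers in the same order.

The neighbors of $I$ are the sets $S(x(I))\cup D$ of size at most $\kappa$ with $|D|\le d+1$. If none is better, then $x(I)$ is a local minimizer by Lemma 2.3 and Proposition 2.2. $\square$

Both of our reductions from Theorem 2.5 use functions of the form

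$$q(s)=c^Ts+\sum_{\alpha\in E}w_\alpha|t_\alpha(s)|,\qquad t_{\{i,j\}}(s):=s_i+s_j-1. \tag{5}$$

Here $E\neq\emptyset$ is the edge set of a graph on $[N]$, the $w_\alpha$ are positive integers, and $c\in\mathbb Z^N$. We put $W:=\sum_\alpha w_\alpha$. For $v\in\{0,1\}^N$, the sum in (5) is the total weight of the edges that $v$ does not cut.

## 3 Hardness under CC-MFCQ

### 3.1 A Single Linear Dependence

The function $q$ is convex, and it is affine on each edge of the unit cube. A cardinality constraint can confine $s$ to the lines through these edges. The difficulty is that every cut edge of the graph produces a kink of $q$ at the corresponding vertex of the cube, so the obvious linear description has a large defect.

We therefore replace $q$ by the maximum of two functions that are differentiable at all vertices. One has nearly the correct slopes for raising a component from $0$ to $1$, and the other for lowering a component. This separation is modeled on the two families of linear bounds for submodular functions in [17].

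Take an instance of Theorem 2.5 with weights $\omega_\alpha$, without loss of generality with no isolated vertices. Define $q$ by $w:=2\omega$ and $c:=e$. The values of $q$ at adjacent vertices of the cube differ by an odd integer, so each edge of the cube has a *better endpoint*, at which $q$ is smaller. A move that increases the cut lowers $q$ by at least $2-1$. Consequently,

$$\text{if $v$ is the better endpoint of all its $N$ edges, then $v$ is a locally maximal cut.} \tag{6}$$

Let the numbers $\varepsilon_\alpha$, $\alpha\in E$, run through the values $k/(2W|E|)$, $k=1,\dots,|E|$, and define

$$\psi_\alpha(u):=\max\{u,\ -(1+\varepsilon_\alpha)u-\varepsilon_\alpha\}.$$

This function agrees with $|u|$ on $\{-1,0,1\}$. Its only kink is at $-\theta_\alpha$, where $\theta_\alpha:=\varepsilon_\alpha/(2+\varepsilon_\alpha)\in(0,\frac12)$, and its minimum value is $-\theta_\alpha$. The numbers $\theta_\alpha$ are distinct. For $\sigma=\pm1$, the convex function

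$$q^\sigma(s):=e^Ts+\sum_{\alpha}w_\alpha\psi_\alpha(\sigma t_\alpha(s))$$

agrees with $q$ on $\{0,1\}^N$ and is differentiable at these points.

The variables of our instance are $x=(s,s',z,\tau)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^{2|E|}\times\mathbb R$. The set $X$ is given by

$$s+s'=e, \tag{7}$$

$$z^\sigma_\alpha\ge1+\sigma t_\alpha(s),\qquad z^\sigma_\alpha\ge1-(1+\varepsilon_\alpha)\sigma t_\alpha(s)-\varepsilon_\alpha\qquad(\alpha\in E,\ \sigma=\pm1), \tag{8}$$

$$\tau\ge\sum_\alpha w_\alpha z^\sigma_\alpha\qquad(\sigma=\pm1). \tag{9}$$

Finally, let

$$\kappa:=N+2|E|+2,\qquad f(x):=e^Ts+\tau+\frac\eta2\|x\|^2,\qquad \eta\in\Big\{0,\frac1{52W^2}\Big\}. \tag{10}$$

The constraints (8) say that $z_\alpha^\sigma\ge1+\psi_\alpha(\sigma t_\alpha(s))$. Hence $\tau$ and all entries of $z$ are positive, even if one of the two inequalities (9) is deleted. By (7), the cardinality constraint therefore holds if and only if at most one $s_i$ lies outside $\{0,1\}$. Equivalently, $s$ lies on a line through an edge of the cube.

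**Lemma 3.1** *CC-MFCQ holds at every feasible point of this instance. After deletion of one inequality in (9), CC-LICQ holds at every feasible point of the resulting problem. In particular, the defect of the original instance is at most one at all feasible points.*

**Proof:** At most one of $s_i,s_i'$ vanishes. The gradients of (7) and the unit vectors of the vanishing variables are therefore linearly independent. The direction $(0,0,e,W+1)$ is orthogonal to all of them and strictly increases the slack in each inequality (8), (9). This proves CC-MFCQ.

Now delete one inequality in (9), and consider a linear relation among the vectors (4) at a feasible point. The $\tau$-component shows that the remaining inequality (9) has coefficient zero. The $z_\alpha^\sigma$-component then shows that the coefficients of the two inequalities (8) for the pair $(\alpha,\sigma)$ sum to zero. So they vanish unless both inequalities are active.

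Both are active only if $t_\alpha(s)=-\sigma\theta_\alpha$. In that case, $\alpha$ contains the unique index $i$ with $s_i\notin\{0,1\}$, and $s_i\equiv-\sigma\theta_\alpha$ modulo $1$. The numbers $\pm\theta_\alpha$ are distinct modulo $1$, so this happens for at most one pair $(\alpha,\sigma)$.

For that pair, both $s_i$ and $s'_i$ are nonzero. The $s_i'$-component shows that the $i$-th equation in (7) has coefficient zero. The two inequalities have different slopes in $s_i$, so the $s_i$-component shows that their coefficients vanish too. Only the independent vectors from the first paragraph remain, and the relation is trivial. $\square$

For $s\in\mathbb R^N$, let $\hat x(s)\in X$ be the point with first block $s$ and with the smallest possible $z$ and $\tau$. On $X$, the function $f$ is nondecreasing in these variables. Thus $\hat x(s)$ minimizes $f$ among the points of $X$ with first block $s$, and

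$$\Psi(s):=f(\hat x(s))=W+\max\{q^{+1}(s),q^{-1}(s)\}+\frac\eta2\|\hat x(s)\|^2$$

is convex, being a partial minimum of a convex function over a convex set.

**Lemma 3.2** *On the line through any edge of the cube, the better endpoint of that edge is the unique minimizer of $\Psi$.*

**Proof:** Let $v$ be the better endpoint and $v+\sigma e_i$ the other one, so that $\sigma=1-2v_i$. For $\alpha\ni i$, we have $\sigma t_\alpha(v)\in\{0,-1\}$. Passing to the other endpoint changes $|t_\alpha|$ by $+1$ in the first case and by $-1$ in the second. The corresponding slopes of $\psi_\alpha$ are $1$ and $-1-\varepsilon_\alpha$. Hence the derivative of $q^\sigma$ at $v$ in the direction $\sigma e_i$ is at least

$$q(v+\sigma e_i)-q(v)-\sum_{\alpha\ni i}w_\alpha\varepsilon_\alpha\ \ge\ 1-\tfrac12 .$$

For the opposite direction we use $q^{-\sigma}$. The arguments $-\sigma t_\alpha(v)$, $\alpha\ni i$, lie in $\{0,1\}$, where $\psi_\alpha$ has slope $1$. So the derivative of $q^{-\sigma}$ at $v$ in the direction $-\sigma e_i$ equals

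$$-\sigma+\sum_{\alpha\ni i}w_\alpha\ \ge\ -1+2 .$$

Since $q^{+1}(v)=q^{-1}(v)$, the maximum of the two functions has a directional derivative of at least $\frac12$ in both directions along the line.

At $\hat x(v)$, we have $z_\alpha^\sigma\le2$ and $\tau\le2W$. Along the line, these variables change at rates of at most $2$ and $2W$, respectively. Since $|E|\le W$, the directional derivatives of $\frac12\|\hat x\|^2$ at $v$ have modulus at most $1+8W+4W^2\le13W^2$. By (10), both directional derivatives of $\Psi$ are at least $\frac14$. The claim follows from convexity. $\square$

**Theorem 3.3** *Fix $d\ge1$. Computing a local minimizer of (1), given a feasible point, is PLS-complete for the instances that satisfy CC-MFCQ and $\delta(x)\le d$ at all feasible points.*

*It remains PLS-hard if, in addition, $P=\emptyset$, the deletion of one inequality yields a problem with CC-LICQ at all feasible points, and $f(x)=\|x-\bar x\|^2$ for a given $\bar x$. The same hardness statement holds with a linear function $f$.*

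**Proof:** The upper bound is Proposition 2.6. The instance (7)–(10) and its feasible point $\hat x(0)$ can be built in polynomial time, and Lemma 3.1 gives the constraint qualifications. For $\eta=0$, the objective is linear. For $\eta>0$, it equals $\frac\eta2\|x-\bar x\|^2$ up to a constant, for a rational $\bar x$.

Let $x=(s,s',z,\tau)$ be a local minimizer, and let $\mathcal L$ be any line through an edge of the cube with $s\in\mathcal L$. The points of $X$ whose first block lies in $\mathcal L$ form a convex subset of the feasible set. Hence $x$ minimizes $f$ on this subset, and $s$ minimizes $\Psi$ on $\mathcal L$. By Lemma 3.2, $s$ is the better endpoint of the edge.

At least one such line exists, so $s\in\{0,1\}^N$. The argument then applies to all $N$ edges at $s$, and (6) shows that $s$ is a locally maximal cut. $\square$

### 3.2 Arbitrarily Many Linear Dependences

Without a bound on the defect, a simple argument gives NP-hardness. As in [1], we arrange that every local minimizer reveals the answer to a decision problem.

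**Proposition 3.4** *Computing a local minimizer of (1), given a feasible point, is NP-hard even if $P=\emptyset$, $f(x)=\|x\|^2$, and CC-MFCQ holds at all feasible points.*

**Proof:** Given a graph $([N],E)$ with $E\neq\emptyset$ and an integer $k<N$, let $\kappa:=k+1$ and

$$X:=\{(s,\tau)\mid\tau\ge1,\ \tau+s_i+s_j\ge2\ (\{i,j\}\in E)\},\qquad x^0:=(0,2).$$

The direction $(0,1)$ shows that CC-MFCQ holds.

If $x=(s,\tau)$ is tight and $S(s)$ is not a vertex cover, then $\tau\ge2$ throughout $X_{S(x)}$, which forces $x=x^0$. So $x^0$ is the only local minimizer when there is no vertex cover of size at most $k$. If there is such a cover, with incidence vector $v$, then $(tv,2-t)$ is feasible and better than $x^0$ for small $t>0$. Any local minimizer therefore decides the vertex cover problem. $\square$

## 4 Polynomially Solvable Cases

The following procedure also solves subproblems whose solutions violate the cardinality constraint. It uses them to find an index that can never leave the support again. Progress measures of this kind are familiar from subexponential methods for linear programming [11, 16].

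**Algorithm 4.1** *Input: an integer $d\ge0$, a tight feasible point $x$, and a set $U\supseteq S(x)$.*

*(S.0) If $\|x(U)\|_0\le\kappa$, return $x(U)$.*

*(S.1) Starting from $S(x)$, add the elements of $U$ one at a time, until a set $I$ and the next index $j$ satisfy*
$$\|x(I)\|_0\le\kappa<\|x(I\cup\{j\})\|_0 .$$
*Set $x:=x(I)$ and $U:=I\cup\{j\}$.*

*(S.2) If $\|x\|_0\ge\kappa-d$, return $x$.*

*(S.3) If some $D\subseteq U$ with $|D|\le d+1$ satisfies $x(S(x)\cup D)\ne x$, replace $x$ by this point and go to (S.1). Otherwise return $x$; we then say that the algorithm* stalls.

**Lemma 4.2** *Algorithm 4.1 executes (S.1) at most $\kappa+1$ times. It returns a tight feasible point whose value is at most that of the input point. If it stalls at $x$, then $\delta(x)>d$ and $V(S(x))\subsetneq V(U_0)$, where $U_0$ is the input set.*

**Proof:** Whenever (S.1) is entered, $x$ is tight and feasible, $S(x)\subseteq U$, and $\|x(U)\|_0>\kappa$. So $I$ and $j$ exist. These properties are preserved by (S.1), and also by (S.3), where $\|x\|_0\le\kappa-d-1$ before the update. The value $f(x)$ never increases, and $U$ never grows.

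Consider a round that ends with an update in (S.3), and let $I,j$ be its data. From this update on, all iterates lie in $X_{I\cup\{j\}}$ and have a value below $f(x(I))$. They cannot lie in $X_I$, so they all have $x_j\ne0$. The index $j$ did not belong to $S(x)$ when its round began. Hence the indices from different rounds are distinct, and at most $\kappa$ rounds end with an update.

At a stall we have $x\ne x(U)$, but no $D\subseteq U$ of size at most $d+1$ gives an improvement. Lemma 2.3 yields $\delta(x)>d$ and $V(S(x))\subsetneq V(U)\subseteq V(U_0)$. $\square$

**Theorem 4.3** *Fix $d\ge0$, and assume $\delta(x)\le d$ at all feasible points. Given a feasible $x^0$, one can compute in polynomial time a point $x$ with $f(x)\le f(x^0)$ that is a local minimizer of (1) with $\kappa$ replaced by some $\kappa'\in\{\kappa-d,\dots,\kappa\}$. In particular, if CC-LICQ holds at all feasible points, a local minimizer of (1) can be computed in polynomial time.*

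**Proof:** Run Algorithm 4.1 from $x(S(x^0))$ with $U=[n]$. Each round solves at most $n+(n+1)^{d+1}$ subproblems, and Lemma 4.2 excludes a stall. A point returned in (S.0) is a global minimizer. A point returned in (S.2) is tight, hence a local minimizer for $\kappa':=\|x\|_0$. $\square$

For defect one, it is thus easy to find a local minimizer for one of the two bounds $\kappa-1$ and $\kappa$, but PLS-hard to find one for the prescribed bound $\kappa$. If there are few constraints apart from sign constraints, this loss can be avoided.

**Theorem 4.4** *Let $r:=m+p$, and let $P$ be arbitrary. Without any constraint qualification, a local minimizer $x$ of (1) with $f(x)\le f(x^0)$ can be computed from a feasible $x^0$ by solving $(n+1)^{O(r+1)}$ convex subproblems. For fixed $r$, this takes polynomial time.*

**Proof:** Put $\operatorname{cl}(I):=\{j\mid a_j\in V(I)\}$. Each such set is the closure of at most $r$ indices, so there are at most $(n+1)^r$ of them. Start from $x:=x(S(x^0))$ and repeat the following two steps.

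(i) Run Algorithm 4.1 with $d=0$ and $U=\operatorname{cl}(S(x))$, and replace $x$ by the output. Repeat this as long as the algorithm stalls. If the last run ends in (S.2), stop.

(ii) Search for $D$ with $|D|\le r+1$, $|S(x)\cup D|\le\kappa$ and $x(S(x)\cup D)\ne x$. If there is none, stop. Otherwise replace $x$ by $x(S(x)\cup D)$.

At a stop in (i), the point is tight with $\|x\|_0=\kappa$, so it is a local minimizer. At a stop in (ii), it is a local minimizer by Lemma 2.3 and Proposition 2.2, because $\delta(x)\le r$.

By Lemma 4.2, every stall lowers $\dim V(S(x))$. Hence (i) consists of at most $r+1$ runs. Whenever (ii) is entered, the last run ended in (S.0), so $x=x(U)$ for one of the closures $U$. An update in (ii) strictly lowers $f$, so no closure occurs twice in this role. Thus (ii) is entered at most $(n+1)^r$ times, and each time it solves at most $(n+1)^{r+1}$ subproblems. $\square$

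## 5 Towards MPCCs: Two Cardinality Constraints

A complementarity condition between two nonnegative variables is a cardinality constraint with bound one on a group of size two. Any fixed number of such conditions can be handled by enumeration. We show that the situation is different for two cardinality constraints on large groups. Consider

$$\min_x\ f(x)\quad\text{s.t.}\quad x\ge0,\ \ \|x_{G_1}\|_0\le\kappa_1,\ \ \|x_{G_2}\|_0\le\kappa_2, \tag{11}$$

where $G_1,G_2\subseteq[n]$ are disjoint and need not cover $[n]$. Here $X=\mathbb R^n_+$, so the defect is zero everywhere, and the origin is feasible.

In Section 3, the maximum selected between the slopes for raising and for lowering a component. Two cardinality constraints can ensure that only one kind of move is available at each vertex, which makes the maximum unnecessary.

Let $N=2K$. The *middle graph* consists of the vectors $v\in\{0,1\}^N$ with $e^Tv\in\{K,K+1\}$ and of the edges of the cube between them. We call these the *middle edges*.

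**Lemma 5.1** *From a weighted graph on $[K]$, one can construct in polynomial time a function $q$ of the form (5), with $N=2K$, that has different values at the two ends of each middle edge. Every local minimum of $q$ on the middle graph yields a locally maximal cut.*

**Proof:** Let $\omega_{ij}$ be the weights, with $\omega_{ij}=0$ for non-edges, and let $\Omega$ be the total weight. Write $v=(u,u')$ with $u,u'\in\{0,1\}^K$, put $\xi:=u-u'$, and define

$$q_0(v):=2\sum_{i<j}\omega_{ij}\xi_i\xi_j+e^T\xi+(2\Omega+2)\sum_i(1-u_i)(1-u_i').$$

The numbers $\beta_i:=1+2\sum_{j\ne i}\omega_{ij}\xi_j$ are odd and satisfy $|\beta_i|\le2\Omega+1$. Changing $u_i$ or $u_i'$ changes $q_0$ by $\pm\beta_i$ plus an even number, hence by a nonzero amount.

Let $v$ be a local minimum of $q_0$ on the middle graph. If $e^Tv=K+1$, then $u_i=u_i'=1$ for some $i$. Lowering one or the other changes $q_0$ by $-\beta_i$ or $\beta_i$, and one of these is negative. Hence $e^Tv=K$.

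If $u_i=u_i'=0$, raising $u_i$ changes $q_0$ by $\beta_i-2\Omega-2<0$. So each pair contains exactly one $1$, and $\xi\in\{-1,1\}^K$. Raising the other entry of the $i$-th pair changes $q_0$ by $-\xi_i\beta_i$, which must be at least $1$. It follows that $\xi_i\sum_{j\neq i}\omega_{ij}\xi_j\le0$ for all $i$, so $\xi$ is a locally maximal cut.

It remains to obtain the form (5). Add $(\Omega+1)(e^Tv-K)(e^Tv-K-1)$ to $q_0$. This changes nothing on the middle graph and makes the coefficient of every product $v_iv_j$, $i<j$, a positive integer. Now multiply by $2$, substitute $v_i^2=v_i$ and $2v_iv_j=|t_{\{i,j\}}(v)|+t_{\{i,j\}}(v)$, and drop the constant term. $\square$

Fix this $q$, and put

$$\varepsilon:=\frac1{14W},\qquad\zeta_\alpha(s):=t_\alpha(s)+\varepsilon\,(2K+1-2e^Ts).$$

The shift is $+\varepsilon$ on the lower level of the middle graph and $-\varepsilon$ on the upper level. With variables $z=(z_\alpha^+,z_\alpha^-)_{\alpha\in E}$, define

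$$F(s,z):=c^Ts+\frac\varepsilon2\|s\|^2+\sum_\alpha w_\alpha\Big[z_\alpha^++z_\alpha^-+\frac\varepsilon2\big((z_\alpha^+)^2+(z_\alpha^-)^2\big)+\frac{(\zeta_\alpha(s)-z_\alpha^++z_\alpha^-)^2}{2\varepsilon}\Big].$$

The quadratic part of $F$ is at least $\frac\varepsilon2\|(s,z)\|^2$. Over $z\ge0$, each bracket is minimized by $z_\alpha^\pm=\max\{\pm\zeta_\alpha-\varepsilon,0\}/(1+\varepsilon^2)$. Its minimum value is $\chi(\zeta_\alpha)$, where $\chi$ is the convex variant of Huber's function [9] given by $\chi(0)=0$ and

$$\chi'(\zeta)=\begin{cases}\zeta/\varepsilon,&|\zeta|\le\varepsilon,\\[2pt] \operatorname{sign}(\zeta)\Big(1+\varepsilon\,\dfrac{|\zeta|-\varepsilon}{1+\varepsilon^2}\Big),&|\zeta|\ge\varepsilon.\end{cases}$$

Consequently,

$$\Phi(s):=\min_{z\ge0}F(s,z)=c^Ts+\frac\varepsilon2\|s\|^2+\sum_\alpha w_\alpha\chi(\zeta_\alpha(s))$$

is convex and differentiable, and $\nabla\Phi(s)=\nabla_sF(s,z)$ at the minimizing $z$.

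The function $\chi'$ has Lipschitz constant $1/\varepsilon$, and the entries of $\nabla\zeta_\alpha$ have modulus at most $1$. With $L:=1+WN/\varepsilon+\|\nabla\Phi(0)\|_\infty$, we obtain

$$\|\nabla\Phi(s)-\nabla\Phi(\bar s)\|_\infty\le L\|s-\bar s\|_\infty,\qquad\|\nabla\Phi(s)\|_\infty\le L(1+\|s\|_\infty). \tag{12}$$

**Lemma 5.2** *Let $[v,v+e_i]$ be a middle edge and $\Delta:=q(v+e_i)-q(v)$. Then $|\partial_i\Phi(s)-\Delta|\le\frac12$ for all $s$ on this edge.*

**Proof:** By convexity, $\partial_i\Phi$ is monotone along the edge. So we may assume that $s$ is an endpoint. Then $\varepsilon\le|\zeta_\alpha(s)|\le2$ for all $\alpha$, which gives $|\chi'(\zeta_\alpha)-\operatorname{sign}\zeta_\alpha|\le2\varepsilon$ and $|\chi'(\zeta_\alpha)|\le2$.

Let $\alpha=\{i,j\}$. If $v_j=1$, the values of $\zeta_\alpha$ at the two endpoints are $\varepsilon$ and $1-\varepsilon$. If $v_j=0$, they are $-1+\varepsilon$ and $-\varepsilon$. In all cases,

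$$\operatorname{sign}\zeta_\alpha(s)=|t_\alpha(v+e_i)|-|t_\alpha(v)|.$$

Since

$$\partial_i\Phi(s)=c_i+\varepsilon s_i+\sum_{\alpha\ni i}w_\alpha\chi'(\zeta_\alpha)-2\varepsilon\sum_\alpha w_\alpha\chi'(\zeta_\alpha),$$

we conclude that $|\partial_i\Phi(s)-\Delta|\le\varepsilon+2\varepsilon W+4\varepsilon W\le\frac12$. $\square$

**Theorem 5.3** *Computing a local minimizer of (11) with a strictly convex quadratic $f$ is PLS-complete.*

**Proof:** The equivalence of (a) and (b) in Proposition 2.2 and the proof of Proposition 2.6 remain valid if $|I|\le\kappa$ is replaced by $|I\cap G_1|\le\kappa_1$ and $|I\cap G_2|\le\kappa_2$. With $d=0$, this gives the upper bound.

For hardness, define

$$C:=8L,\qquad B:=3(L+CN),\qquad\mu:=\frac1{4(L+CN)},\qquad M:=\frac B\mu+\frac{C^2N^2}\varepsilon .$$

Let $x=(s,s',z)\ge0$, write $\rho:=e-s-s'$, and consider

$$\min\ f(x):=F(s,z)+C\,(e^T\rho)(e^Ts)+M\|\rho\|^2\quad\text{s.t.}\quad\|s\|_0\le K+1,\ \ \|s'\|_0\le K .$$

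The data can be computed in polynomial time. In the affine coordinates $(s,z,\rho)$, the quadratic part of $f$ is at least

$$\tfrac\varepsilon2\|(s,z)\|^2-CN\|\rho\|\,\|s\|+M\|\rho\|^2 .$$

This is positive definite because $C^2N^2<2\varepsilon M$. So $f$ is strictly convex.

Let $x$ be a local minimizer. Then $z$ minimizes $F(s,\cdot)$ over $z\ge0$, and hence $\nabla_sF(s,z)=\nabla\Phi(s)$. Call an index $i$ *empty* if $s_i=s_i'=0$, and *double* if $s_i,s_i'>0$. For the direction $d^i:=(e_i,-e_i,0)$, we have

$$\nabla f(x)^Td^i=\partial_i\Phi(s)+C\,e^T\rho. \tag{13}$$

This number vanishes if $i$ is double, since both $d^i$ and $-d^i$ are then feasible directions.

*Step 1: $|\rho_i|\le\mu$ unless $i$ is empty.* Put $R:=\max\{1,\|\rho\|_\infty\}$, so that $\|s\|_\infty\le2R$. By (12), both $\partial f/\partial s_i$ and $\partial f/\partial s_i'$ differ from $-2M\rho_i$ by at most $3LR+3CNR=BR$. If $i$ is not empty, one of these derivatives vanishes, and therefore $|\rho_i|\le\mu R$. If $i$ is empty, then $\rho_i=1$. Since $\mu<1$, it follows that $R=1$, which proves the claim. We also obtain $\|\nabla\Phi(s)\|_\infty\le3L$.

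*Step 2: No index is empty.* Suppose that $j$ is empty. The derivatives with respect to $s_j$ and $s_j'$ are at most $B-2M<0$, so both cardinality constraints must be active. Then $\|s\|_0+\|s'\|_0=N+1$, and some index $i$ is double. Step 1 gives $e^T\rho\ge1-N\mu\ge\frac12$. Hence (13) is at least $-3L+4L>0$, a contradiction.

*Step 3: Rounding.* By Step 2, at most one index is double. Put $\bar s_j:=0$ if $s_j=0$, $\bar s_j:=1$ if $s_j'=0$, and $\bar s_j:=\min\{s_j,1\}$ if $j$ is double. Then $\|s-\bar s\|_\infty\le\mu$. By (12), the number (13) differs from $\partial_i\Phi(\bar s)$ by at most $(L+CN)\mu=\frac14$. The number $\Delta$ in Lemma 5.2 is a nonzero integer. Thus, for every middle edge $[v,v+e_i]$ that contains $\bar s$,

$$\operatorname{sign}\big(\nabla f(x)^Td^i\big)=\operatorname{sign}\big(q(v+e_i)-q(v)\big)\ne0 . \tag{14}$$

If some $i$ were double, we would have $\|s\|_0=K+1$, and $\bar s$ would lie on a middle edge in direction $e_i$. This contradicts (14), because (13) vanishes for a double index. So $\bar s\in\{0,1\}^N$, and the two cardinality constraints give $K\le e^T\bar s\le K+1$.

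If $e^T\bar s=K$, the first constraint is inactive, and $d^i$ is a feasible direction whenever $\bar s_i=0$. If $e^T\bar s=K+1$, the second constraint is inactive, and $-d^i$ is a feasible direction whenever $\bar s_i=1$. In both cases, (14) shows that $\bar s$ is a local minimum of $q$ on the middle graph. Lemma 5.1 turns it into a locally maximal cut. $\square$

**Remark 5.4** (a) Two constraints are needed in Theorem 5.3. If only the first is present, translate the variables outside $G_1$ so that their lower bound becomes $1$, and add their number to $\kappa_1$. The result is an instance of (1) with CC-LICQ everywhere, to which Theorem 4.3 applies.

(b) The same translation shows that Theorem 5.3 also holds for two groups that partition the variables, if the lower bounds may be $0$ or $1$. Within the class of problems studied in [5], computing an exact B-stationary point is therefore PLS-hard already for two blocks and a strictly convex quadratic objective.

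## 6 Final Remarks

The gap between linear independence and the Mangasarian–Fromovitz condition does not show in the stationarity conditions for (3). It reappears when local minimizers of (1) are computed, and one linear dependence is enough.

Our hardness results concern exact local minimizers. The two PLS reductions use large numbers, so they do not exclude algorithms that are polynomial in the magnitude of the data. The algorithms of Section 4 rely on unique solutions of the subproblems, and we have not treated singular Hessians. Finally, Theorem 4.4 counts each nonzero bound on a variable as a constraint. We do not know the complexity for an arbitrary box intersected with a fixed positive number of linear constraints.
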